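# Worst-Case Guarantees for Permutation Synchronization by Homotopy over Non-Negative Semi-Orthogonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives worst-case guarantees for a penalty homotopy method in permutation synchronization. There are $n$ objects with $k$ features each, and every edge of an arbitrary weighted graph carries a complete, possibly wrong, matching of features. The homotopy takes descent steps that split the rows of the iterate. Followed by a truncation, it approximates the synchronization objective over non-negative semi-orthogonal matrices with $2nk+1$ rows within a factor $O(\ln k)$.

We then develop a rounding scheme based on an exact law for ties in a random assignment problem. Suppose the best labeling violates at most a fraction $\varepsilon\le 1/\ln k$ of the matches. We obtain, in polynomial time, permutations that violate an expected fraction $O(\sqrt{\Lambda\,\varepsilon\ln k})$, where $\Lambda=1+\ln\min\{k,1/(\varepsilon\ln k)\}$. With $2k$ labels available, the factor $\Lambda$ disappears. Under the unique games conjecture, the first and last guarantees are optimal up to constants, and the guarantee for permutations is optimal up to $O(\sqrt\Lambda)$.

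**Keywords:** constant modulus optimization, homotopy optimization, non-negative semi-orthogonal matrices, permutation synchronization, approximation algorithms

## 1 Introduction

Permutation matrices, assignment matrices and non-negative semi-orthogonal matrices are the constraint sets of many matching and clustering problems. Liu, Liu, Ma, Shao and So [1], [2] treat them as constant modulus (CM) sets in a framework called extreme point pursuit. The constraint is relaxed, a penalty is added, and the penalty parameter is raised gradually while a local method follows the solution. This homotopy strategy is also popular in graph matching [3].

The theory in [1], [2] concerns exact penalization, that is, agreement between the minimizers of two problems. It does not say how good the point reached by the homotopy is, and [1] notes that the strategy rests on empirical evidence. The three sets above are also the ones that [1] finds difficult. We ask whether a homotopy over such sets can have a guarantee that holds on every instance and deteriorates only mildly with the matrix size.

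We answer this question for permutation synchronization, where pairwise feature matchings must be made globally consistent [4]–[6]. We use the orthogonality penalty of [2], [7], or an $\ell_q$ version of it, and add one type of local move. There are two contributions.

First, each doubling of the penalty parameter raises the penalized objective by at most twice the optimal value, and only $O(\ln k)$ doublings contribute materially. With the $\ell_q$ penalty, this gives an $O(\ln k)$ approximation over non-negative semi-orthogonal matrices with sufficiently many rows.

Second, we round such matrices to permutations in a stable way. If the best labeling violates at most a fraction $\varepsilon$ of the matches, the expected fraction violated by our output tends to zero whenever $\varepsilon\ln k\to0$. No assumption is made on the graph or on the errors. Under the unique games conjecture, this condition on $\varepsilon$ cannot be weakened.

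Several lines of work are closely related. The guarantees for permutation synchronization that we know of require a noise model or a well-connected graph [4]–[6], [8]. The Cheeger inequality for orthogonal synchronization [9] depends on the spectral gap. For unique games, where one feature per object is selected, Charikar, Makarychev and Makarychev [10] obtain $O(\sqrt{\varepsilon\ln k})$ by semidefinite relaxation (SDR). Barak et al. [11] and Steurer [12] convert SDR solutions into non-negative orthogonal vectors, with losses $O(\ln(k/\varepsilon))$ and $O(\ln k)$, respectively. The factor in our first result was therefore known to be attainable by SDR. What is new is that a local penalty homotopy attains it.

Fitting all $k$ features into exactly $k$ labels is related to history-independent allocation [13]. Combining that technique with [10] would give our permutation bound with $\Lambda$ in place of $\sqrt\Lambda$, and the logarithmic overhead of such allocation is essentially unavoidable [14]. Our rounding goes below this overhead by exploiting cancellation along long cycles.

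We borrow several ideas. Splitting during annealing appears in [15], and our updates resemble multiplicative weights methods [16]. Testing second-order conditions along a reference solution is common in landscape analysis [17]. We also use correlated sampling [18], conditioning on the optimal basis of a random linear program [19], and the link between random trees and the birthday problem [20].

Section 2 states the problem and the main result. Section 3 analyzes the homotopy, Section 4 develops the rounding, and Section 5 examines optimality. Section 6 concludes.

### 1.1 Notation

As in [1], $\mathcal S^{K,k}$ is the set of $K\times k$ matrices with orthonormal columns, and $\mathcal S_+^{K,k}$ is its non-negative part. The columns of a matrix in $\mathcal S_+^{K,k}$ have disjoint supports. The partial permutation matrix set $\mathcal U^{m,k}$ consists of the binary matrices in $\mathcal S_+^{m,k}$.

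We write $x_+=\max\{x,0\}$ and use $\|\cdot\|$ for the Euclidean norm. Running times count real arithmetic operations, evaluations of elementary functions and draws of uniform random numbers.

## 2 Problem Statement

### 2.1 The Problem

Let $k\ge2$. We are given a graph on $n$ vertices, none of them isolated. Loops and parallel edges are allowed. Each edge $e=(i,j)$ has a permutation matrix $P_e\in\mathcal U^{k,k}$ and a weight $w_e>0$. The weights sum to one, and the smallest is $w_{\min}$. For $X=[X_1,\dots,X_n]$, define

$$
f(X)=\frac1{2k}\sum_{e=(i,j)}w_e\|X_i-X_jP_e\|_{\rm F}^2 .
$$

Given $m\ge k$, the problem is

$$
f_m^\star=\min\{f(X)\mid X_1,\dots,X_n\in\mathcal U^{m,k}\}. \tag{1}
$$

The matrix $X_i$ gives distinct labels from $\{1,\dots,m\}$ to the features of object $i$. The objective is the weighted fraction of matches whose two ends receive different labels. The case $m=k$ is permutation synchronization.

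Put $N=nk$. Let $f_+^\star$ be the infimum of $f$ over blocks in $\mathcal S_+^{K,k}$ and over all $K$. Let $f_{\rm SDR}$ be the minimum over blocks in $\mathcal S^{N,k}$, which is the value of the standard SDR. Since any $N$ vectors fit isometrically in $\mathbb R^N$,

$$
f_{\rm SDR}\le f_+^\star\le f_m^\star\le1 .
$$

### 2.2 The Penalized Formulation

Index the $N$ columns by $a$ and $b$. Write $b\sim a$ when they are different columns of the same block. Each edge $e$ contributes $k$ matches $(a,b)$ of weight $w_{ab}=w_e/k$. Let $\mathcal M$ be the list of all matches.

Our variable is a non-negative matrix $Y=[Y_1,\dots,Y_n]$ with unit-norm columns $y_a$ and any number of rows. With $g_{ab}=y_a^\top y_b\in[0,1]$,

$$
f(Y)=\sum_{(a,b)\in\mathcal M}w_{ab}(1-g_{ab}).
$$

Let $d_i$ be the weighted degree of vertex $i$, with loops counted twice. Put $\pi_a=d_i/(2k)$ for each column $a$ of block $i$, so that $\sum_a\pi_a=1$. Given $q\ge1$, define

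$$
h_a=\sum_{b\sim a}g_{ab},\qquad h(Y)=\Big(\sum_a\pi_ah_a^q\Big)^{1/q},\qquad F_\lambda(Y)=f(Y)+\lambda h(Y). \tag{2}
$$

We have $0\le h\le k-1$, and $h=0$ exactly when every block is semi-orthogonal.

For $q=1$, $h$ is a weighted sum of the penalties $\|Y_i\mathbf 1\|^2-k$ used in [2], [7]. In that case, if the squared entries of $Y$ are taken as variables, $F_\lambda$ is a convex objective plus a concave penalty on a product of simplices.

### 2.3 Main Result

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given an instance of (1) with $f_{\rm SDR}\le\varepsilon$, where $0<\varepsilon\le1/\ln k$, the algorithm returns $X_1,\dots,X_n\in\mathcal U^{m,k}$ such that*

$$
\mathbb E f(X)\le C\sqrt{\Lambda\,\varepsilon\ln k},\qquad
\Lambda=1+\ln\min\Big\{\frac1{\varepsilon\ln k},\ \frac m{m-k+1}\Big\}.
$$

*It does not need to know $\varepsilon$. Its running time is polynomial in $n$, $m$, the number of edges and $\ln(1/w_{\min})$.*

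The hypothesis holds whenever $f_m^\star\le\varepsilon$. If $m/k$ is bounded away from one, then $\Lambda=O(1)$. If $m=k$, the bound is at most $O(\sqrt\varepsilon\,\ln k)$. The SDR appears only in the analysis and is never solved.

We first dispose of a trivial case. Suppose no path of matches joins two columns of the same block. Then propagating labels along a spanning forest gives permutation matrices with $f=0$.

Otherwise, such a path exists with at most $N$ matches. In an SDR solution its two ends are at squared distance $2$. The Cauchy–Schwarz inequality along the path gives $2\le N\cdot2kf_{\rm SDR}/w_{\min}$. Hence we may assume

$$
f_{\rm SDR}\ge \frac{w_{\min}}{kN}. \tag{3}
$$

## 3 Approximation by Homotopy

The first subsection introduces the local move. The second analyzes the homotopy, and the third restores exact feasibility.

### 3.1 Splitting the Rows

For $\theta\in\mathbb R^N$ with $\|\theta\|_\infty\le\pi/4$, let $Y[\theta]$ be the matrix with columns

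$$
\begin{bmatrix}\cos(\pi/4+\theta_a)\,y_a\\ \sin(\pi/4+\theta_a)\,y_a\end{bmatrix}.
$$

These columns are non-negative and have unit norm. Their inner products are $g_{ab}\cos(\theta_a-\theta_b)$. In particular, $Y[0]$ has the same objective and penalty as $Y$.

Suppose $h=h(Y)>0$. Put $\beta_a=\pi_a(h_a/h)^{q-1}$, so that $\sum_a\beta_ah_a=h$. The second-order effect of a split is described by the quadratic form

$$
Q(\theta)=\sum_{(a,b)\in\mathcal M}w_{ab}g_{ab}(\theta_a-\theta_b)^2-\lambda\sum_a\beta_a\sum_{b\sim a}g_{ab}(\theta_a-\theta_b)^2 .
$$

We call $Y$ *split-stationary* if

$$
Q(\theta)\ge-\frac{\lambda h}{N}\|\theta\|^2\qquad\text{for all }\theta\in\mathbb R^N. \tag{4}
$$

Symmetric Gaussian elimination either verifies (4) or finds a vector that violates it.

**Lemma 1.** *If $Y$ is split-stationary, then $\lambda h(Y)\le2f_{\rm SDR}$.*

*Proof.* Let $V$ attain $f_{\rm SDR}$, and denote its columns by $v_a$. Apply (4) to every row of $V$ and add the results. We have $\|V\|_{\rm F}^2=N$, and $\|v_a-v_b\|^2=2$ when $b\sim a$. Hence

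$$
-\lambda h\le\sum_{(a,b)\in\mathcal M}w_{ab}g_{ab}\|v_a-v_b\|^2-2\lambda\sum_a\beta_ah_a\le2f_{\rm SDR}-2\lambda h. \qquad\blacksquare
$$

**Lemma 2.** *Suppose a unit vector $\theta$ violates (4), and let $t=(4qN)^{-1/2}$. Then*

$$
F_\lambda(Y[t\theta])\le F_\lambda(Y)-\frac{\lambda h(Y)}{16qN^2}.
$$

*Proof.* Put $\vartheta_{ab}=t(\theta_a-\theta_b)$. Since $\vartheta_{ab}^2\le2t^2$,

$$
\tfrac12\vartheta_{ab}^2-\tfrac16t^4\le1-\cos\vartheta_{ab}\le\tfrac12\vartheta_{ab}^2\le t^2. \tag{5}
$$

The split replaces $h_a$ by $h_a(1-s_a)$, where $0\le s_a\le t^2$ and $h_as_a=\sum_{b\sim a}g_{ab}(1-\cos\vartheta_{ab})$. The numbers $\rho_a=\beta_ah_a/h$ sum to one. Using $(1-s)^q\le1-qs+q^2s^2/2$ and $(1+x)^{1/q}\le1+x/q$, we get

$$
\frac{h(Y[t\theta])}{h}=\Big(\sum_a\rho_a(1-s_a)^q\Big)^{1/q}\le1-\sum_a\rho_as_a+\frac{qt^4}2 .
$$

Apply the lower bound in (5) to this expression and the upper bound to $f$. This gives

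$$
F_\lambda(Y[t\theta])-F_\lambda(Y)\le\frac{t^2}2Q(\theta)+q\lambda ht^4\le\lambda ht^2\Big(qt^2-\frac1{2N}\Big).
$$

Substituting the value of $t$ proves the claim. ∎

A split doubles the number of rows, but the rows can be pruned without loss. Scale row $p$ by $\sqrt{\mu_p}$, where $\mu_p\ge0$. The $N$ squared column norms, the $N$ numbers $h_a$ and the sum $\sum_{\mathcal M}w_{ab}g_{ab}$ are linear in $\mu$. By Carathéodory's theorem for cones, all their values can be preserved with at most $2N+1$ nonzero $\mu_p$. Such a $\mu$ is found by repeatedly eliminating linear dependencies.

### 3.2 The Homotopy Method

**Algorithm 1.** The parameters are $q\ge1$ and $\eta\in(0,1/4]$.

1. Let $Y$ be a single row of ones, and set $\lambda=w_{\min}/(k^2N)$.
2. While $h(Y)\ge\eta$, do the following.
   - If $Y$ is split-stationary, double $\lambda$.
   - Otherwise, take the step in Lemma 2 and prune the rows.
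3. Return $Y$.

The bounds below remain valid if one inserts other feasible steps that do not increase $F_\lambda$, such as projected gradient steps.

**Proposition 1.** *Under (3), Algorithm 1 uses $O(\ln(N/(\eta w_{\min})))$ values of $\lambda$ and at most $16qkN^2/\eta$ splits for each value. Its output satisfies $h(Y)<\eta$ and*

$$
f(Y)\le\big(2\log_2(k/\eta)+5\big)f_{\rm SDR}.
$$

*Proof.* Initially $f=0$ and $h=k-1$. A doubling at most doubles $F_\lambda$, and a split lowers it. Hence $0\le F_\lambda(Y)\le\lambda k$ throughout. Lemma 2 then bounds the number of splits.

At a doubling we have $h\ge\eta$, so Lemma 1 gives $\lambda\le2f_{\rm SDR}/\eta$. This bounds the number of values of $\lambda$.

Number the doublings backwards from the last one by $j=0,1,\dots$. Just before doubling $j$ we have $\lambda\le2^{1-j}f_{\rm SDR}/\eta$. That doubling raises $F_\lambda$ by $\lambda h$. By Lemma 1 and $h\le k$,

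$$
\lambda h\le2f_{\rm SDR}\min\{1,\,2^{-j}k/\eta\}.
$$

For $A\ge1$ we have $\sum_{j\ge0}\min\{1,2^{-j}A\}\le\log_2A+2$. By (3), the initial value of $F_\lambda$ is at most $f_{\rm SDR}$. Adding these contributions and using $f\le F_\lambda$ gives the bound. ∎

The logarithm comes from the gradual schedule. Lemma 1 forces $h$ to be small only when $\lambda$ is at least of order $f_{\rm SDR}$. Starting directly at such a value would give only $f\le\lambda(k-1)$, a factor of order $k$.

### 3.3 Restoring Feasibility

Define truncated columns $\tilde y_a$ by

$$
\tilde y_{pa}=\Big(y_{pa}-\max_{b\sim a}y_{pb}\Big)_+ .
$$

Call column $a$ *good* if $h_a\le1/2$, and *bad* otherwise. For a good column, put $z_a=\tilde y_a/\|\tilde y_a\|$. For a bad column, append a new row and let $z_a$ be the unit vector on that row.

**Lemma 3.** *The blocks of $Z$ are non-negative and semi-orthogonal, and*

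$$
f(Z)\le8f(Y)+2\sum_{a\text{ bad}}\pi_a .
$$

*Proof.* After truncation, each row of a block has at most one nonzero entry. Also $\tilde y_a\ge y_a-\sum_{b\sim a}y_b$, so

$$
\|\tilde y_a\|\ge y_a^\top\tilde y_a\ge1-h_a .
$$

Thus $Z$ is well defined, and its blocks are non-negative and semi-orthogonal.

On one row of a block, truncation keeps the largest entry, reduced by the second largest. This map is continuous and piecewise linear, and each piece has operator norm $\sqrt2$. It also commutes with permutations. Hence

$$
\|\tilde Y_i-\tilde Y_jP_e\|_{\rm F}^2\le2\|Y_i-Y_jP_e\|_{\rm F}^2 .
$$

Normalizing two vectors of norm at least $1/2$ at most doubles their distance. So the matches between good columns contribute at most $8f(Y)$. Any other match contributes at most its weight, and the matches at column $a$ have total weight at most $2\pi_a$. ∎

**Theorem 2.** *Under (3), Algorithm 1 followed by the truncation above returns non-negative semi-orthogonal blocks $Z_1,\dots,Z_n$ with the following guarantees.*

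*(a) If $q=\lceil\log_2(2k/w_{\min})\rceil$ and $\eta=1/4$, then $Z$ has at most $2nk+1$ rows and*

$$
f(Z)\le8(2\log_2k+9)f_{\rm SDR}\le8(2\log_2k+9)f_+^\star .
$$

*(b) If $q=1$, then $Z$ has at most $3nk+1$ rows and*

$$
f(Z)\le8\big(2\log_2(k/\eta)+5\big)f_{\rm SDR}+4\eta .
$$

*Proof.* In case (a), $\pi_a\ge w_{\min}/(2k)\ge2^{-q}$. Hence $h_a\le\pi_a^{-1/q}h<1/2$, and every column is good. In case (b), Markov's inequality gives $\sum_{a\text{ bad}}\pi_a\le2\eta$. Both claims now follow from Proposition 1 and Lemma 3. ∎

## 4 Rounding by Size-Constrained Assignment

We now construct a random map $R:\mathcal S_+^{K,k}\to\mathcal U^{m,k}$ that usually gives nearby matrices similar labels. The same map will be applied to all blocks.

The difficulty is greatest when $m=k$, because moving one feature then displaces others. Our scheme labels most features by solving an assignment problem. The remaining features form a small pool whose membership rarely changes.

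### 4.1 The Rounding Scheme

Fix an integer $r$ with $2\le r\le k$, and put $M=k-r$. We call $0,1,\dots,M$ the *options*. An *assignment* is a map $\sigma$ from the $k$ columns to the options that uses option $0$ exactly $r$ times and every other option once.

For each row $p$, draw the following independently:

- standard exponential variables $E_{p0},\dots,E_{pM}$ and $E'_p$;
- a uniform priority in $[0,1]$;
- a uniform ranking of the labels $M+1,\dots,m$.

Given $Z\in\mathcal S_+^{K,k}$, define $R(Z)$ in two steps. Division by zero is read as $+\infty$.

*Step 1.* Put $\omega_{as}=\min_pE_{ps}/z_{pa}^2$ and $c_{as}=\ln\omega_{as}$. Find the assignment $\sigma$ that minimizes $\sum_ac_{a\sigma(a)}$. If $\sigma(a)\ne0$, column $a$ receives label $\sigma(a)$. The other columns form the pool $O=\sigma^{-1}(0)$.

*Step 2.* Give column $a$ the *name* $\nu(a)=\arg\min_pE'_p/z_{pa}^2$. Process the pool in the priority order of the names. Each column takes the free label that its name ranks highest.

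Step 1 is a transportation problem and is solvable in polynomial time. The names are distinct because the columns have disjoint supports. Ties have probability zero, so $R(ZP)=R(Z)P$ almost surely for every permutation matrix $P$.

For $\delta\in[0,1]$, define

$$
\ell(\delta)=1+\ln\min\Big\{\frac1\delta,\ \frac m{m-k+1}\Big\}.
$$

**Theorem 3.** *Let $Z,Z'\in\mathcal S_+^{K,k}$ and $\delta=\|Z-Z'\|_{\rm F}/\sqrt{2k}$. Then*

$$
\frac1{2k}\,\mathbb E\|R(Z)-R(Z')\|_{\rm F}^2\le16\,\delta\sqrt{k/r}+33\,\delta\,\ell(\delta)\sqrt{r/k}.
$$

The next two subsections prove this theorem.

### 4.2 How Often Does the Assignment Change?

The columns have unit norms and disjoint supports, so the $\omega_{as}$ are independent standard exponential variables. Whatever $Z$ is, the cost array $c$ therefore has density

$$
\varphi(c)=\prod_{a,s}\exp(c_{as}-e^{c_{as}}).
$$

Let $\mathcal C_\sigma$ be the polyhedral cone of cost arrays for which $\sigma$ is optimal. Call $\sigma$ and $\sigma'$ *neighbors* if their cones share a facet.

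Neighbors differ by a single cycle, in which $L\ge2$ columns move cyclically among $L$ distinct options. To see this, decompose the difference of two assignments into such cycles. If both assignments are optimal, each cycle must have zero cost. Two cycles would impose two independent linear equations.

For neighbors, put

$$
\Delta_{\sigma\sigma'}(c)=\sum_a\big(c_{a\sigma(a)}-c_{a\sigma'(a)}\big),\qquad
\mu(\sigma,\sigma')=\frac1{\sqrt{2L}}\int_{\mathcal C_\sigma\cap\mathcal C_{\sigma'}}\varphi\,dA ,
$$

where $dA$ is surface measure. The gradient of $\Delta_{\sigma\sigma'}$ has norm $\sqrt{2L}$. Thus $\mu$ is the density of an optimal tie per unit of cost difference.

These densities obey an exact birthday law. Draw a probability vector $v$ on the options from the Dirichlet distribution with parameters $(r,1,\dots,1)$. Then sample options independently from $v$ until the first repetition. Let $\mathsf S$ be the set of options seen.

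**Lemma 4.** *Let $S$ be a set of $L\ge2$ options. The sum of $\mu(\sigma,\sigma')$ over the ordered pairs of neighbors whose cycle visits exactly $S$ equals*

$$
\frac kL\,\Pr(\mathsf S=S).
$$

The proof is given in Appendix A. We need two facts about $T=|\mathsf S|$:

$$
\mathbb E\,T\le\frac{4k}r,\qquad \mathbb E\,\frac{\mathbb 1\{0\in\mathsf S\}}T=\frac rk. \tag{6}
$$

For the first, sampling stops no later than the second occurrence of option $0$. That time has mean $\mathbb E[2/v_0]=2(k-1)/(r-1)\le4k/r$. For the second, given $\mathsf S$, all orders of its elements are equally likely. The expectation is therefore the probability that the first sample is $0$.

As $Z$ moves, the costs on a cycle of length $L$ have independent velocities with mean zero. Their alternating sum is then of order $\sqrt L$ rather than $L$. Together with Lemma 4, this yields the next result. From here on, primes refer to the run on $Z'$.

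**Lemma 5.** *In the setting of Theorem 3,*

$$
\mathbb E\,|\{a:\sigma(a)\ne\sigma'(a)\}|\le16k\delta\sqrt{k/r},\qquad
\mathbb E\,|O\setminus O'|\le8\delta\sqrt{kr}.
$$

The proof is given in Appendix B.

### 4.3 Proof of Theorem 3

Let $\delta_a=\|z_a-z'_a\|$. Then $\sum_a\delta_a^2=2k\delta^2$ and $\sum_a\delta_a\le\sqrt2k\delta$.

We first bound the changes of names. Fix $a$, and write $x_p=z_{pa}^2$ and $x'_p=(z'_{pa})^2$. If $x_p,x_p'>0$, conditioning on $E'_p$ gives

$$
\Pr(\nu(a)=\nu'(a)=p)=\Big(\sum_l\max\Big\{\frac{x_l}{x_p},\frac{x'_l}{x'_p}\Big\}\Big)^{-1}\ge\frac{\min\{x_p,x'_p\}}{\sum_l\max\{x_l,x'_l\}} .
$$

Summing over $p$ and applying the Cauchy–Schwarz inequality, we obtain

$$
\Pr(\nu(a)\ne\nu'(a))\le\|x-x'\|_1\le2\delta_a. \tag{7}
$$

Let $d$ be the number of columns of $O$ that lie outside $O'$ or change their name. Names are independent of Step 1, and $\Pr(a\in O)=r/k$. By Lemma 5 and (7),

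$$
\mathbb E\,d\le8\delta\sqrt{kr}+2\sqrt2\,r\delta\le11\delta\sqrt{kr}. \tag{8}
$$

Now condition on Step 1, the names and the priorities. Run Step 2 for both matrices together, processing the union of their pool names in priority order.

We claim that the symmetric difference of the two sets of free labels always has size at most $2d$. At most $2d$ names occur in only one run, and each enlarges the symmetric difference by at most one. For a name shared by both runs, consider its highest-ranked label in the union of the two free sets. If that label is free in both runs, both take it, and the symmetric difference is unchanged. Otherwise one run takes it, which lowers the size by one, while the other run's choice raises the size by at most one. This proves the claim.

Consider the $j$th last shared name. At least $j+m-k$ labels are still free in each run, and the ranking of this name is independent of the earlier choices. It therefore receives different labels with probability at most $\min\{1,2d/(j+m-k)\}$.

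Put $D=22\delta\sqrt{kr}$. By concavity and (8), the expected number of shared names with different labels is at most

$$
\sum_{j=1}^r\min\Big\{1,\frac D{j+m-k}\Big\}\le D\,\ell(\delta). \tag{9}
$$

To verify (9), assume $\delta>0$, since the other case is trivial. The harmonic sum gives the bound $D(1+\ln\frac m{m-k+1})$. The left side is also at most $\int_0^r\min\{1,D/u\}\,du$. This integral is at most $D(1+\ln(1/\delta))$, because $r/D\le1/\delta$.

A column changes its label only if its option changes, it is counted in $d$, or its name is counted in (9). The expected number of such columns is at most

$$
16k\delta\sqrt{k/r}+11\delta\sqrt{kr}+22\,\delta\,\ell(\delta)\sqrt{kr}.
$$

Dividing by $k$ and using $\ell\ge1$ completes the proof. ∎

### 4.4 Proof of Theorem 1

Compute $Z$ as in Theorem 2(a). Put $\bar\delta=\sqrt{f(Z)}\le1$ and $r=\lceil k/\ell(\bar\delta)\rceil$. Since $1\le\ell(\bar\delta)\le1+\ln k<k$, we have $2\le r\le k$ and $r\le2k/\ell(\bar\delta)$. Return $X_i=R(Z_i)$, using the same random map for all $i$.

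Apply Theorem 3 to $Z_i$ and $Z_jP_e$ for each edge $e$, and call the resulting distance $\delta_e$. Then $\sum_ew_e\delta_e\le\bar\delta$. The function $\delta\ell(\delta)$ is concave and non-decreasing on $[0,1]$. Jensen's inequality gives

$$
\mathbb Ef(X)\le(16+33\sqrt2)\,\bar\delta\sqrt{\ell(\bar\delta)} .
$$

Let $\delta_0=\sqrt{\varepsilon\ln k}\le1$. Theorem 2(a) gives $\bar\delta=O(\delta_0)$. If $\bar\delta\le\delta_0$, we use that $\delta\sqrt{\ell(\delta)}$ is non-decreasing. Otherwise we use $\ell(\bar\delta)\le\ell(\delta_0)$. In both cases $\mathbb Ef(X)=O(\delta_0\sqrt{\ell(\delta_0)})$, and $\ell(\delta_0)\le\Lambda$. The running time follows from Proposition 1 and Section 4.1. ∎

## 5 Can the Guarantees Be Improved?

We use a theorem of Khot, Kindler, Mossel and O'Donnell [21], which relies on [22]. Let $\xi_1,\xi_2$ be standard Gaussian variables with correlation $\rho\in(0,1)$, and choose $t$ so that $\Pr(\xi_1\ge t)=1/k$. Consider weighted systems of equations $x_i-x_j=c_e\pmod k$. Under the unique games conjecture, for all fixed $k$, $\rho$ and $\zeta>0$, it is NP-hard to distinguish two cases:

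- some solution satisfies a fraction at least $\rho+(1-\rho)/k-\zeta$ of the equations;
- no solution satisfies a fraction above $\Pr(\xi_2\ge t\mid\xi_1\ge t)+\zeta$.

**Theorem 4.** *Assume the unique games conjecture. There is an absolute constant $c>0$ such that the following holds for every fixed $k\ge2$ and $0<\varepsilon\le1/\ln k$. There is a polynomial-time reduction from SAT to instances of (1) in which*

*(a) satisfiable formulas give $f_k^\star\le\varepsilon$;*

*(b) unsatisfiable formulas give $f_m^\star\ge c\sqrt{\varepsilon\ln k}$ for all $m\ge k$, and $f_+^\star\ge c\,\varepsilon\ln k$.*

*Proof.* Take $\rho=1-\varepsilon/2$. Write $\xi_2=\rho\xi_1+s\xi_3$, where $s=\sqrt{1-\rho^2}\ge\sqrt{\varepsilon/2}$ and $\xi_3$ is an independent standard Gaussian variable. Since $t\ge0$, the conditions $t\le\xi_1\le t+s$ and $\xi_3<-1$ imply $\xi_2<t$. The Gaussian hazard rate is increasing and is $\Omega(\sqrt{\ln k})$ at $t$. Hence

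$$
\Pr(\xi_2<t\mid\xi_1\ge t)\ge\Pr(\xi_3<-1)\Big(1-e^{-\Omega(s\sqrt{\ln k})}\Big)=\Omega(\sqrt{\varepsilon\ln k}).
$$

For small $\zeta$, the least violated fraction is thus at most $\varepsilon$ in the first case and $\Omega(\sqrt{\varepsilon\ln k})$ in the second.

Identify the features with the residues modulo $k$. Let edge $e$ match feature $x+c_e$ of object $i$ with feature $x$ of object $j$. Given a solution $(x_i)$ of the equations, assign label $x-x_i$ to feature $x$ of object $i$. Then $f$ equals the violated fraction, which proves (a).

Conversely, take any labeling with $m$ labels and order the labels at random. Let $x_i$ be the feature of object $i$ whose label comes first. Suppose a fraction $\gamma$ of the matches on an edge is violated. Its two objects use at most $(1+\gamma)k$ labels, and $(1-\gamma)k$ of these lie on satisfied matches. The equation therefore holds with probability at least $(1-\gamma)/(1+\gamma)\ge1-2\gamma$. So some solution violates a fraction at most $2f_m^\star$, which proves the first part of (b).

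Finally, take blocks in $\mathcal S_+^{K,k}$ and use the names $\nu(a)$ as labels. By (7), $f_K^\star\le2\sqrt{2f(Z)}$. This proves the second part, after decreasing $c$. ∎

The decoding in this proof has an algorithmic use as well. Combined with Theorem 1 for $m=2k$, it attains the $O(\sqrt{\varepsilon\ln k})$ bound of [10] for these equations without an SDR solver. The spectral method of [23] gives $O(k\sqrt\varepsilon)$.

## 6 Conclusion

We studied a penalty homotopy with splitting steps for synchronization with complete pairwise matchings on an arbitrary graph. The findings are as follows, with $\varepsilon\le1/\ln k$ denoting an upper bound on the optimal value.

1. Over non-negative semi-orthogonal matrices with $2nk+1$ rows, the homotopy and a truncation give an $O(\ln k)$ approximation.
2. Over partial permutation matrices with $m/k$ bounded away from one, rounding gives expected value $O(\sqrt{\varepsilon\ln k})$.
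3. Over full permutation matrices, the same bound holds with an extra factor $\sqrt\Lambda$. In particular, the expected value tends to zero whenever $\varepsilon\ln k\to0$.

Under the unique games conjecture, improving the order of the first two bounds is NP-hard. We have not determined whether the factor $\sqrt\Lambda$ in the third is necessary. Our analysis uses both the synchronization objective and the splitting steps, so it does not cover general CM objectives or projected gradient steps alone.

## Appendix

### A. Proof of Lemma 4

Fix assignments $\sigma,\sigma'$ that differ by one cycle with option set $S$. We parametrize $\mathcal C_\sigma\cap\mathcal C_{\sigma'}$ by dual variables and then integrate.

*Dual variables.* Take a cost array in this intersection. For each column $a$ and option $s\ne\sigma(a)$, draw an arc $\sigma(a)\to s$ of length $c_{as}-c_{a\sigma(a)}$. No cycle has negative length, and the given cycle has length zero. Let $\gamma_s$ be the shortest-path distance from $s$ to a fixed element of $S$. Put

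$$
v_s=\frac{e^{-\gamma_s}}{\sum_{s'}e^{-\gamma_{s'}}},\qquad u_a=\frac{\omega_{a\sigma(a)}}{v_{\sigma(a)}} .
$$

The triangle inequality for distances gives $\omega_{as}\ge u_av_s$ for all $a$ and $s$. Call $(a,s)$ *tight* if equality holds. The entries of $\sigma$, the arcs of the given cycle and all arcs on shortest paths are tight.

The tight entries form a connected bipartite graph on the columns and options. Any second cycle in this graph would impose a further independent linear equation on $c$. So at almost every point of the facet, the graph has exactly $k+M+1$ edges. These are the $k$ entries of $\sigma$ and exactly one arc out of each option. The arcs out of options outside $S$ form a forest directed towards $S$.

Conversely, choose such a forest, positive numbers $u_a$ and a positive probability vector $v$. Set $\omega_{as}=u_av_s$ on the designated tight entries, and take $\omega_{as}>u_av_s$ elsewhere. By complementary slackness, $\sigma$ and $\sigma'$ are optimal. The tight paths are shortest paths, so the construction above recovers the same $u$, $v$ and forest. Hence these pieces partition the facet up to a null set.

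*Integration over one piece.* The measure $dA/\sqrt{2L}$ is Lebesgue measure in all the costs except one cost on the cycle. The remaining tight entries form a spanning tree. Their costs are related to the variables $\ln(u_av_0)$ and $\ln(v_s/v_0)$, $s\ge1$, by an integer linear map with an integer inverse. Their volume element is therefore

$$
\prod_a\frac{du_a}{u_a}\cdot\frac{dv_1\cdots dv_M}{v_0v_1\cdots v_M}.
$$

A tight entry contributes the density $u_av_se^{-u_av_s}$. Every other entry integrates to $e^{-u_av_s}$. Since $\sum_sv_s=1$, the product of these factors is

$$
\prod_au_a^{\deg a}e^{-u_a}\prod_sv_s^{\deg s},
$$

where degrees are taken in the tight graph.

Each column has degree $1$ or $2$, so every integral over $u_a$ equals one. The degree of an option is the number of columns that $\sigma$ assigns to it plus the number of incoming arcs. Let $\psi(s)$ be the head of the arc leaving $s$. The piece then contributes

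$$
\int v_0^{r-1}\prod_sv_{\psi(s)}\,dv_1\cdots dv_M=\frac{(r-1)!}{(k-1)!}\;\mathbb E\prod_sv_{\psi(s)},
$$

where the expectation is under the Dirichlet distribution with parameters $(r,1,\dots,1)$.

*Summation.* For a given map $\psi$, there are $k!/r!$ choices of $\sigma$ and $r$ choices of the column that carries the arc out of option $0$. These choices determine $\sigma'$ and the piece. Their number times $(r-1)!/(k-1)!$ is $k$.

There are $(L-1)!$ cyclic orders on $S$, each of weight $\prod_{s\in S}v_s$. The weighted Cayley formula [24] states that, for a probability vector $v$,

$$
\sum_{\text{forests rooted at }S}\ \prod_{s\notin S}v_{\psi(s)}=\sum_{s\in S}v_s .
$$

The required sum is therefore

$$
k\,\mathbb E\Big[(L-1)!\prod_{s\in S}v_s\sum_{s\in S}v_s\Big].
$$

Given $v$, the event $\mathsf S=S$ means that the first $L$ samples enumerate $S$ and the next one lies in $S$. Its probability is $L!\prod_{s\in S}v_s\sum_{s\in S}v_s$. This proves the lemma. ∎

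### B. Proof of Lemma 5

We join $Z$ to $Z'$ inside the non-negative semi-orthogonal set and bound the rate at which the assignment changes.

*The path.* Append $k$ zero rows to both matrices, with fresh random variables for these rows. This leaves their assignments unchanged. With the minimum taken entrywise, put

$$
\hat z_a=\min\{z_a,z'_a\}+\delta_ae_{K+a},\qquad b_a(t)=(1-t)z_a+t\hat z_a,\quad 0\le t\le1 .
$$

For each $t$, the vectors $b_a(t)$ are non-negative and have disjoint supports. Moreover,

$$
\|\dot b_a\|\le\sqrt2\,\delta_a,\qquad\|b_a(t)\|^2\ge(1-t\delta_a)_+^2+(t\delta_a)^2\ge\tfrac12 .
$$

Hence the normalized columns $z_a(t)=b_a(t)/\|b_a(t)\|$ satisfy $\|\dot z_a(t)\|\le2\delta_a$. The same construction started from $Z'$ reaches the same endpoint. We thus obtain a path with two legs, each of duration one. The supports are constant in the interior of each leg.

*The velocities.* Fix an interior time $t$. Let $p(a,s)$ be the row that attains the minimum in $\omega_{as}$. By the properties of independent exponential variables, it equals $p$ with probability $z_{pa}(t)^2$. These indices are independent of one another and of the cost array. Define

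$$
\xi_{as}=-2\,\frac{\dot z_{pa}(t)}{z_{pa}(t)}\quad\text{at }p=p(a,s).
$$

The $\xi_{as}$ are then independent of one another and of $c(t)$, and

$$
\mathbb E\,\xi_{as}=-2z_a^\top\dot z_a=0,\qquad\mathbb E\,\xi_{as}^2=4\|\dot z_a\|^2\le16\delta_a^2. \tag{10}
$$

Let $\tau\downarrow0$. The constants in the following error terms may depend on the fixed path and on $t$. If no minimizing row changes between $t$ and $t+\tau$, then $c(t+\tau)-c(t)$ is a function of the indices $p(a,s)$ and equals $\tau\xi+O(\tau^2)$.

Changes of minimizing rows have a negligible effect. By memorylessness, their probability given $c(t)$ and the indices is $O(\tau\sum_{a,s}\omega_{as})$. In every case the costs move by $O(\tau)$. So such a change can affect the assignment only if $c(t)$ is within $O(\tau)$ of a cone boundary. By dominated convergence, the joint event has probability $o(\tau)$.

The array $\xi$ takes finitely many values, and $\varphi$ is smooth with exponential decay. Integrating over a thin slab along each facet gives, for neighbors $\sigma,\sigma'$,

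$$
\Pr\big(c(t)\in\mathcal C_\sigma,\ c(t+\tau)\in\mathcal C_{\sigma'}\big)=\tau\,\mu(\sigma,\sigma')\,\mathbb E\big(\Delta_{\sigma\sigma'}(\xi)\big)_++o(\tau). \tag{11}
$$

For distinct assignments that are not neighbors, the probability is $o(\tau)$.

Let $\Gamma$ be the set of columns on the cycle. Each of them contributes two independent terms to $\Delta_{\sigma\sigma'}(\xi)$. By (10),

$$
\mathbb E\big(\Delta_{\sigma\sigma'}(\xi)\big)_+=\tfrac12\,\mathbb E\,|\Delta_{\sigma\sigma'}(\xi)|\le\tfrac12\Big(32\sum_{a\in\Gamma}\delta_a^2\Big)^{1/2}.
$$

The weights $\mu$ are invariant under relabeling the columns. Among cycles with a given set of $L$ options, they therefore make $\Gamma$ a uniform $L$-subset. Since $\sum_a\delta_a^2=2k\delta^2$, Jensen's inequality bounds the weighted average of the right side by $4\delta\sqrt L$.

*The rates.* A cycle of length $L$ changes the options of $L$ columns. By Lemma 4, (6) and (11), the expected rate of option changes is at most

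$$
\sum_S\frac k{|S|}\Pr(\mathsf S=S)\cdot|S|\cdot4\delta\sqrt{|S|}=4k\delta\,\mathbb E\sqrt T\le8k\delta\sqrt{k/r}.
$$

A cycle removes one column from the pool if it visits option $0$, and none otherwise. By the Cauchy–Schwarz inequality and (6), the expected rate of departures is at most

$$
4k\delta\,\mathbb E\,\frac{\mathbb 1\{0\in\mathsf S\}}{\sqrt T}\le4k\delta\sqrt{r/k}=4\delta\sqrt{kr}.
$$

Both quantities in the lemma satisfy the triangle inequality. These rates therefore bound the upper right derivatives of their expectations, measured from the start of the path. The expectations are continuous in time, because the costs are continuous and a tie at a fixed time has probability zero. Integrating over the two legs gives the stated bounds. ∎
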